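# Planar Rotations Are the Worst Case Only for a Single Quadratic Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard lower bounds for monotone equations use affine operators built from planar rotations. We determine when affine operators give the true dimension-free complexity of deterministic methods. Consider a class of Lipschitz operators defined by finitely many pairwise quadratic inequalities, and suppose that its multiples of the identity form an interval of positive length with no sign change. We show that the class and its affine members have asymptotically equal query complexity if and only if one inequality suffices to define the class. In every other case, the nonlinear members require more queries by a factor bounded away from one, which we do not compute. For monotone $L$-Lipschitz equations with initial distance $R$, the optimal residual after $N$ queries is asymptotic to $(3\sqrt3/2)LR/N$ for affine operators, and the constant is strictly larger for nonlinear ones. There is also a strict gap for $\rho$-co-hypomonotone operators with $0\le\rho L<1$, and in the optimal linear rate for strongly monotone operators at every condition number greater than one. The hard instances are piecewise-affine maps constructed in response to the queries.

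## 1 Introduction

A scaled rotation of the plane is the usual test of a method for the equation $F(x)=0$, and sometimes it is the only test needed. Anonymous (2027) proved this for the generalized optimistic gradient method. When $-1\le\rho L<1$, its residuals vanish on all $L$-Lipschitz weak-Minty operators with parameter $\rho$ exactly when it is stable on one rotation. Likewise, the exact complexity of nonexpansive and contractive fixed-point problems is attained on affine maps (Park & Ryu, 2022).

These results suggest that optimal methods and their exact rates could be found from linear problems alone. We ask whether this is true for classes defined by inequalities

$$a_j\|x-y\|^2+2b_j\langle F(x)-F(y),x-y\rangle+c_j\|F(x)-F(y)\|^2\ge0,\qquad j=1,\dots,J. \tag{1}$$

Lipschitz continuity, monotonicity, strong monotonicity, cocoercivity, and co-hypomonotonicity all have this form. Under the nondegeneracy conditions of Assumption 3.1, the answer is positive only when the list reduces to one inequality. Thus it is already negative for monotone Lipschitz operators. The lower bounds apply to every deterministic method in infinite dimension, with no restriction on memory, adaptivity, or the span of the queries. They concern the leading constant of the complexity, and the gap is not quantified.

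The proof modifies the classical chain instance, in which each query reveals one new coordinate. We replace it by a linear operator whose solution is harder to approximate, but which would reveal two coordinates per query. A piecewise-linear term then cancels the second coordinate at each point that is actually queried. If two inequalities are active on different frequency bands, this cancellation can be made to cost an arbitrarily small fraction of what it gains.

## 2 Related work

Affine instances underlie the lower bounds of Nemirovski (1992), Ouyang & Xu (2021), and Yoon & Ryu (2021). Optimal rates for linear problems are classically expressed through conformal maps (Driscoll et al., 1998). Azizian et al. (2020) brought this viewpoint to games, and Shugart & Altschuler (2025) computed sharp rates for affine monotone variational inequalities. To our knowledge, the latter are the strongest previous lower bounds for monotone Lipschitz equations. Our affine formulas follow this literature and serve as the benchmark. Our contribution is the strict nonlinear improvement and the classification.

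For monotone and co-hypomonotone Lipschitz equations, the residual order $1/N$ is attained by Yoon & Ryu (2021), by Lee & Kim (2021) for $\rho L<1/2$, and, up to logarithms, by Alacaoglu et al. (2024) for $\rho L<1$. One obstacle to exact constants is that finite data satisfying both monotonicity and Lipschitz inequalities need not extend to an operator (Ryu et al., 2020). We avoid it by defining the hard operator on the whole space.

Particular methods can lose their linear-case rates on nonlinear problems (Lessard et al., 2016), but this does not exclude a better method. In smooth strongly convex minimization, for example, triple momentum recovers the asymptotic rate for quadratics to leading order in the condition number only up to a constant (Van Scoy et al., 2018), and Drori (2017) showed that the exact worst case for smooth convex function values exceeds the quadratic one. Those results concern gradients of convex functions. A nonlinear construction also appears in a recent lower bound for saddle problems with blockwise smoothness constants (arXiv:2612.50851).

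We use the scaled relative graph of Ryu et al. (2022) and Nemirovski's resisting rotations. The frequency-dependent weights in Section 5 are related to the multipliers of Lessard et al. (2016).

## 3 Main results

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space. Write $Q_j(x-y,F(x)-F(y))$ for the left side of (1), and set

$$q_j(z):=a_j+2b_j\operatorname{Re}z+c_j|z|^2,\qquad K:=\{z\in\mathbb C\mid q_j(z)\ge0\text{ for all }j\}.$$

Thus $K$ is the set of scaled planar rotations satisfying (1). A map $F\colon\mathcal H\to\mathcal H$ satisfies (1) for all $x,y$ exactly when, for $x\ne y$, the number with modulus $\|F(x)-F(y)\|/\|x-y\|$ and argument equal to the angle between these two vectors lies in $K$. The class therefore depends only on $K$, and we denote it by $\mathcal F(K)$.

**Assumption 3.1.** The set $K$ is bounded, and $K\cap\mathbb R$ is an interval of positive length that does not contain $0$ in its interior.

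Let $E_N$ be the infimum, over deterministic methods using $N$ evaluations, of the worst output residual $\|F(x)\|$ over all $F\in\mathcal F(K)$ with a zero of norm at most one. For initial distance $R$, the corresponding value is $RE_N$. Set $N(\varepsilon):=\min\{N\mid E_N\le\varepsilon\}$. Define $E_N^{\rm aff}$ and $N^{\rm aff}(\varepsilon)$ in the same way for affine $F$.

**Theorem 3.2.** *Under Assumption 3.1, the following statements are equivalent:*

(i) *$K$ is a disk, that is, one inequality defines $\mathcal F(K)$;*

(ii) *$N(\varepsilon)/N^{\rm aff}(\varepsilon)\to1$ as $\varepsilon\to0$.*

*If $K$ is not a disk, then $\liminf_{\varepsilon\to0}N(\varepsilon)/N^{\rm aff}(\varepsilon)>1$.*

To state the rates, let $\psi$ map the unit disk conformally onto $\Omega:=(\mathbb C\cup\{\infty\})\setminus K$, with

$$\psi(\zeta)=\psi_{-1}\zeta^{-1}+\psi_0+\psi_1\zeta+\cdots$$

and real coefficients. Replacing $\zeta$ by $-\zeta$ if necessary, we have $\psi(\zeta_0)=0$ for a unique $\zeta_0\in(0,1]$; see Lemma 5.1. Put $\gamma:=|\psi'(1)|$. Theorem 3.2 follows immediately from the next two results.

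**Theorem 3.3.** *Suppose Assumption 3.1 holds and $0\notin K$, so that $\zeta_0<1$.*

(a) *We have $(E_N^{\rm aff})^{1/N}\to\zeta_0$. If $K$ is a disk, then also $E_N^{1/N}\to\zeta_0$.*

(b) *If $K$ is not a disk, there is $\eta>0$ such that*

$$\liminf_{N\to\infty}E_N^{1/N}\ge\zeta_0+\eta(1-\zeta_0).$$

*For each $s_0\in(0,1)$, one value of $\eta$ serves all real translates of $K$ for which $s_0\le\zeta_0<1$.*

**Theorem 3.4.** *Suppose Assumption 3.1 holds and $0\in K$, so that $\zeta_0=1$.*

(a) *We have $NE_N^{\rm aff}\to2\gamma$. If $K$ is a disk, then also $NE_N\to2\gamma$.*

(b) *If $K$ is not a disk, then $\liminf_{N\to\infty}NE_N>2\gamma$.*

Sections 5 and 6 prove the lower bounds. The upper bounds in parts (a) are proved in Appendix A.2.

## 4 Comparison on standard classes

Contractive fixed-point problems and cocoercive equations correspond to disks. Most other standard classes do not.

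**Corollary 4.1.** *Let $0\le\rho L<1$, and consider the $L$-Lipschitz operators satisfying $\langle F(x)-F(y),x-y\rangle\ge-\rho\|F(x)-F(y)\|^2$. With $\vartheta:=\arccos(\rho L)$,*

$$\liminf_{N\to\infty}NE_N>\lim_{N\to\infty}NE_N^{\rm aff}=\frac{(2\pi-\vartheta)L}{\pi\sin\vartheta}\cot\frac{\pi\vartheta}{4\pi-2\vartheta}.$$

*For monotone operators, the right side is $3\sqrt3L/2$.*

*Proof.* Take $L=1$. Then $K\cap\mathbb R=[0,1]$, and $K$ has corners $z_\pm=-\cos\vartheta\pm i\sin\vartheta$, so Theorem 3.4 applies.

The map $(z-z_+)/(z-z_-)$ has derivative of modulus $2\sin\vartheta$ at $0$ and sends $\Omega$ to a wedge of angle $\Theta=2\pi-\vartheta$. The images of $0$ and $\infty$ have modulus one and are separated by the angle $2\pi-2\vartheta$ within the wedge. Composing with the power $\pi/\Theta$ and a Möbius map onto the disk gives

$$\frac1\gamma=\frac{2\pi\sin\vartheta}{\Theta}\tan\frac{\pi\vartheta}{2\Theta}.\qquad\square$$

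The corner $z_+$ is the rotation that determines the parameter region in Anonymous (2027). In our proof, the same corner is what permits the nonlinear improvement.

**Corollary 4.2.** *For $\mu$-strongly monotone $L$-Lipschitz operators with $0<\mu<L$, we have $\liminf_{\varepsilon\to0}N(\varepsilon)/N^{\rm aff}(\varepsilon)>1$. This lower limit remains bounded away from one as $L/\mu\to\infty$.*

*Proof.* The first claim follows from Theorem 3.2. For the second, take $L=1$, and let $K_+$ be the right half of the unit disk. Then

$$\mu+(1-\mu)K_+\subset K\subset\mu+K_+.$$

Both comparison sets have $1-\zeta_0\sim4\mu/(3\sqrt3)$ as $\mu\to0$. Linear rates are invariant under scaling of the set, so the uniform statement in Theorem 3.3(b), applied to $K_+$, proves the claim. □

## 5 A nonlinear resisting oracle

Identify $\mathcal H$ with $\ell^2(\mathbb Z)$, and identify $x\in\mathcal H$ with the function $x(\zeta)=\sum_kx[k]\zeta^{-k}$ on the unit circle $\mathbb T$. Integrals use normalized arc length. Bounded functions with real Fourier coefficients act by multiplication, and these operators are direct integrals of scaled planar rotations.

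Set $V_n:=\{x\mid x[k]=0\text{ for }k>n\}$. Each $x\in V_n$ is analytic in the punctured disk. For $0<s<1$, its $L^2$ norm on $s\mathbb T$ and its value at $s$ satisfy

$$\|x\|_s:=\Big(\sum_kx[k]^2s^{-2k}\Big)^{1/2}\le s^{-n}\|x\|,\qquad |x(s)|\le\frac{s^{-n}\|x\|}{\sqrt{1-s^2}}. \tag{2}$$

### 5.1 Moving the spectrum inward

Delete vacuous inequalities and, successively, any inequality implied by a single remaining one. On $\mathbb T$, define

$$w:=|1-\zeta|^2,\qquad \nu_j:=b_j+c_j\psi,\qquad Z_j:=\{\zeta\in\mathbb T\mid q_j(\psi(\zeta))=0\}.$$

The gradient of $q_j$ at $\psi$ is $2\nu_j$. We also use the word *corner* for the preimage under $\psi$ of a corner of $\partial K$.

**Lemma 5.1.** *The domain $\Omega$ is a Jordan domain bounded by finitely many circular arcs or segments. Its corners are nonreal, and there are none exactly when $K$ is a disk. Moreover:*

(a) *$\psi$ is injective on the closed disk. It extends analytically with nonzero derivative across $\mathbb T$ except at the corners, where $\psi'\to0$.*

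(b) *The upper half of $Z_j$ is empty, a point, or an arc with no corner in its interior.*

(c) *Each noncorner point of $\mathbb T$ belongs to exactly one $Z_j$, lies in its interior, and has $\nu_j$ equal to a positive multiple of $\zeta\psi'$.*

(d) *At each corner there is $e\in\mathbb C$ with $\operatorname{Re}(\overline{\nu_j}e)>0$ for all $j$ such that the corner belongs to $Z_j$.*

The proof is given in Appendix A.1.

**Lemma 5.2.** *There are $\sigma_0>0$ and functions $u_r$, $0<r<1$, analytic near the closed disk, with real coefficients and $u_r(1)=u_r'(1)=0$, such that*

$$|u_r(s)|\le\tfrac12(1-s)|\psi'(s)|\qquad(0<s<1) \tag{3}$$

*and the following holds. Let $v$ be either of*

$$v^+:=(\zeta-1)\psi'+u_r,\qquad v^-:=\zeta(1-\zeta)\psi'+u_r.$$

*Then $S_j:=2\operatorname{Re}(\overline{\nu_j}v)/w$ is continuous on $\mathbb T$, and $S_j\ge\sigma_0$ on $Z_j$. At every corner in $Z_j$, we have $S_j\to\infty$ as $r\to1$.*

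*Proof.* Near $\zeta=1$, the numerator of $S_j$ is an even analytic function of $\arg\zeta$ that vanishes at zero. Together with Lemma 5.1(a), this gives continuity.

Since $\operatorname{Re}(1-\zeta^{\pm1})=w/2$, the first term of $v$ contributes $|\nu_j||\psi'|$ to $S_j$ on $Z_j$. If there are no corners, take $u_r=0$.

Otherwise, choose a real polynomial $p$ such that, at each corner, $(1-\zeta)^2p(\zeta)$ is a direction from Lemma 5.1(d). This is possible by conjugation symmetry. Set

$$h_r(\zeta):=\prod_{\text{corners }\zeta_c}(1-r\overline{\zeta_c}\zeta)^{-\epsilon},\qquad u_r:=\sigma(1-\zeta)^2p\,h_r.$$

The argument of $h_r$ is $O(\epsilon)$ uniformly in $r$. Fix $\epsilon>0$ and a neighborhood $U$ of the corners small enough that $u_r$ contributes at least $\sigma|h_r|/C$ to $S_j$ on $Z_j\cap U$, with $C$ independent of $r$ and $\sigma$. The modulus $|h_r|$ has a uniform positive lower bound and tends to infinity at the corners.

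On $\mathbb T\setminus U$ and on $(0,1)$, the functions $h_r$ are uniformly bounded and $|\psi'|$ is bounded below. A sufficiently small fixed $\sigma>0$ therefore gives all the claims. □

### 5.2 Nonlinear corrections

Suppose $K$ is not a disk, and fix corners $e^{\pm i\omega_c}$ with $0<\omega_c<\pi$. Define

$$\varphi(\zeta):=\sum_{n\ge1}\frac{\sin(n\omega_c)}{n\sin\omega_c}\zeta^n,\qquad A_\lambda:=(1-\zeta)e^{-\lambda\varphi},\qquad B_\lambda:=(1-\zeta)e^{\lambda\varphi}.$$

We have $\varphi(0)=0$ and $\varphi'(0)=1$. The function $\varphi$ is analytic near $[0,1]$. Its real part is bounded in the disk and constant on each of the two open arcs between $e^{\pm i\omega_c}$, by the Fourier series of the indicator of an arc. Hence $A_\lambda$ and $B_\lambda$ are bounded analytic functions.

For $\delta>0$, let $\Lambda:=\{0,\,2|\psi_{-1}|/\delta,\,4|\psi_{-1}|/\delta\}$. Call $P$ a *$\delta$-correction* if, for some $N$,

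$$P(x)=\sum_{l=0}^{N-1}\chi_l\big((A_{\lambda_l}x)[l-1]\big)\,\zeta^{-l-2}B_{\lambda_l}, \tag{4}$$

where $\lambda_l\in\Lambda$ and each $\chi_l\colon\mathbb R\to\mathbb R$ is $\delta$-Lipschitz with $\chi_l(0)=0$. Taking difference quotients of the $\chi_l$ gives

$$P(x)-P(y)=\sum_{\lambda\in\Lambda}B_\lambda\zeta^{-3}D_\lambda A_\lambda(x-y). \tag{5}$$

Here $D_\lambda$ depends on $x,y$, is diagonal in the coordinates of $\ell^2(\mathbb Z)$, and has norm at most $\delta$.

The Lipschitz constant of $P$ may be exponentially large in $1/\delta$. Nevertheless, its first-order effect on each inequality is only $O(\delta)$ on the band where that inequality is active.

**Proposition 5.3.** *For every sufficiently small $\delta>0$, there are $r\in(0,1)$ and $\sigma_1>0$ with the following property. For all sufficiently small $\kappa>0$ and every $\delta$-correction $P$, the map*

$$T(x):=mx+\kappa P(x),\qquad m:=\psi+\kappa v^+,$$

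*satisfies, for all $x,y$ and $j$,*

$$Q_j(x-y,T(x)-T(y))\ge\int_{\mathbb T}\Big(\tfrac12q_j(\psi)+\sigma_1\kappa w\Big)|x-y|^2. \tag{6}$$

*In particular, $T\in\mathcal F(K)$. The constants do not depend on $N$ or $P$. The same conclusion holds for $m=\psi+\kappa v^-$ and $P=0$, whether or not $K$ is a disk.*

*Proof.* Put $\Delta=x-y$ and $p=P(x)-P(y)$. The left side of (6) equals

$$\int\big(q_j(\psi)+\kappa wS_j+c_j\kappa^2|v|^2\big)|\Delta|^2+2\kappa\langle(b_j+c_jm)\Delta,p\rangle+c_j\kappa^2\|p\|^2. \tag{7}$$

Once $\kappa\|v\|_\infty\le1$, we have $|b_j+c_jm|\le C_0$, where $C_0$ depends only on the inequalities.

By Lemma 5.1(b), $Z_j$ lies in the closure of one of the two open arcs between $e^{\pm i\omega_c}$. Call this arc $I_j$, and let $\varphi_j$ be the value of $\operatorname{Re}\varphi$ on it. Equation (5) and Young's inequality give

$$\begin{aligned}2|\langle(b_j+c_jm)\Delta,p\rangle|&\le2C_0\delta\sum_{\lambda\in\Lambda}\|B_\lambda\Delta\|\,\|A_\lambda\Delta\|\\&\le2C_0\delta\sum_{\lambda\in\Lambda}\int w\cosh\big(2\lambda(\operatorname{Re}\varphi-\varphi_j)\big)|\Delta|^2\le\int w\Gamma_j|\Delta|^2.\end{aligned}$$

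Here $\Gamma_j=6C_0\delta$ on $I_j$, and $\Gamma_j=C_\delta\ge6C_0\delta$ on its complement. The constant $C_\delta$ is independent of $r$.

Choose $\delta$ with $6C_0\delta<\sigma_0$. By Lemma 5.2, we can then choose $r$ so that $S_j>C_\delta$ at every corner in $Z_j$. The lower semicontinuous function $S_j-\Gamma_j$ is now positive on the compact set $Z_j$. It is therefore at least some $2\sigma_1>0$ on an open neighborhood of $Z_j$.

For these fixed parameters, $|v|^2\le Cw$ and $\|p\|^2\le C\int w|\Delta|^2$. Thus (7) is at least

$$\int\big(q_j(\psi)+\kappa w(S_j-\Gamma_j-C'\kappa)\big)|\Delta|^2.$$

On the chosen neighborhood, this integrand dominates the one in (6) when $C'\kappa\le\sigma_1$. Outside it, $q_j(\psi)$ has a positive lower bound and $S_j-\Gamma_j$ is bounded, so the same holds for small $\kappa$. For $v^-$ and $P=0$, use the same argument with $\Gamma_j=0$. □

### 5.3 One coordinate per query

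The symbol $m=\psi+\kappa v^+$ has leading term $\kappa\psi_{-1}\zeta^{-2}$, so it maps $V_l$ into $V_{l+2}$. We choose the correction to remove the last coordinate.

**Lemma 5.4.** *Let $W$ be an affine map with $W(V_l)\subset V_l$ for $0\le l\le N$. For every deterministic method with $N$ queries, there are a $\delta$-correction $P$ and an orthogonal map $U$ such that its output on $U^{-1}\circ(T+W)\circ U$ belongs to $U^{-1}V_N$. For a symbol $m$ with a simple pole, this holds with $P=0$.*

*Proof.* We build $U$ on increasing finite-dimensional subspaces. Before query $l\in\{0,\dots,N-1\}$, its range lies in $V_l$. Since $V_0$ is infinite dimensional, we can extend $U$ isometrically to the new query while keeping its range in $V_l$. Let $x_l\in V_l$ be the image of that query, and set $x_{-1}=0$.

Since $A_\lambda=1-(1+\lambda)\zeta+\cdots$,

$$(A_\lambda x_l)[l-1]=x_l[l-1]-(1+\lambda)x_l[l]. \tag{8}$$

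At all earlier queries, the same functional takes only the values $0$ and $x_{l-1}[l-1]$, regardless of $\lambda$.

If $x_l[l]=0$, take $\chi_l=0$. Otherwise, let $d=|\psi_{-1}x_l[l]|/\delta$. The three values (8) are spaced $2d$ apart, so one of them has distance at least $d$ from both earlier values. Choose the corresponding $\lambda_l$. Let $\chi_l$ be the tent function centered at this value, with half-width $d$ and height $-\psi_{-1}x_l[l]$. It is $\delta$-Lipschitz and vanishes at both earlier values.

The new term of (4) thus changes no previous answer. Because $B_\lambda(0)=1$, it cancels coordinate $l+2$ of $mx_l$. The earlier terms of (4) take values in $V_{l+1}$, so $(T+W)(x_l)\in V_{l+1}$. Extend $U$ so that its range contains this vector and still lies in $V_{l+1}$, and return the preimage.

Treat the output as one more query, with image in $V_N$, and extend $U$ to an orthogonal map. For a simple pole, no cancellation is needed. □

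Orthogonal conjugation and the scaling $F\mapsto F(R\,\cdot)/R$ preserve $\mathcal F(K)$. To bound $E_N$ from below, it therefore suffices to bound the residual of $T+W$ on $V_N$ from below and the norm of a zero from above, uniformly over all $\delta$-corrections.

## 6 Lower bounds beyond planar rotations

We use two elementary facts. First, suppose $F$ is Lipschitz and, for some $\epsilon>0$,

$$\|F(x)-F(y)-\tau(x-y)\|\ge\epsilon\|x-y\| \tag{9}$$

for all $x,y$ and all $\tau$ in a closed half-line. Then $F-\tau I$ is bijective for every such $\tau$. Indeed, the contraction principle gives bijectivity for large $|\tau|$ and propagates it in steps of length $\epsilon/2$. For $F\in\mathcal F(K)$, the left side of (9) is at least $\operatorname{dist}(\tau,K)\|x-y\|$.

Second, fix $s_0\in(0,1)$. For small $\kappa$,

$$|m(\zeta)-m(s)|\ge|\zeta-s|/C\qquad(s_0\le|\zeta|\le1,\ s_0\le s\le1), \tag{10}$$

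where $C$ depends only on $K$ and $s_0$. On this compact set, the divided difference of $\psi$ is continuous and nonzero by Lemma 5.1(a), while that of $v$ is bounded.

### 6.1 Linear rates

*Proof of the lower bounds in Theorem 3.3.* To include translates, let $t=\psi(\zeta_0)$ for arbitrary $\zeta_0\in[s_0,1)$, and consider $K-t$. Translates on the other side of $K$ are treated using $\psi(-\zeta)$.

For part (a), take $F(x)=(\psi-t)x-1$. This affine map belongs to $\mathcal F(K-t)$, and its zero does not depend on $N$. For $x\in V_N$, the function $F(x)\in V_{N+1}$ has value $-1$ at $\zeta_0$. By (2), $\|F(x)\|\ge\zeta_0^{N+1}\sqrt{1-\zeta_0^2}$.

For part (b), take $F(x)=T(x)-tx-1$. It belongs to $\mathcal F(K-t)$, and by (9) it has a zero of norm at most $1/\operatorname{dist}(t,K)$. We choose $\delta$ first, then $r$, and then $\kappa$. In this proof, $C$ depends only on $K$ and $s_0$.

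Set $d=\kappa(1-\zeta_0)$. By (3), $v^+(\zeta_0)/\psi'(\zeta_0)$ lies between $-\frac32(1-\zeta_0)$ and $-\frac12(1-\zeta_0)$. Also $m(1)=\psi(1)$, and $m'/\psi'\in[\frac12,2]$ on $[s_0,1]$ for small $\kappa$. Hence $m(\zeta_1)=t$ at a point $\zeta_1\in(\zeta_0,1)$ with

$$d/C\le\zeta_1-\zeta_0\le Cd.$$

Put $s=(\zeta_0+\zeta_1)/2$. We show that the residual on $V_N$ is at least a constant times $s^N$.

Normalize the filters by $\tilde A_\lambda=e^{\lambda\varphi(s)}A_\lambda$ and $\tilde B_\lambda=e^{-\lambda\varphi(s)}B_\lambda$. For $\zeta=se^{i\omega}$ with $|\omega|\le\pi$, inequality (10) gives

$$\frac{|1-\zeta|}{|m(\zeta)-t|}\le C\Big(1+\frac{d/\kappa}{d+|\omega|}\Big).$$

The factors $e^{\pm\lambda(\varphi(\zeta)-\varphi(s))}$ have modulus at most $2$ on a neighborhood of $s$ whose radius depends on $\delta$ but not on $\kappa$ or $s$. On the rest of $s\mathbb T$, both these factors and the displayed ratio are bounded independently of $\kappa$ and $s$. Consequently, for small $\kappa$ and all $\lambda,\lambda'\in\Lambda$,

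$$\sup_{s\mathbb T}\frac{|\tilde A_\lambda|(1+|\tilde B_{\lambda'}|)}{|m-t|}\le\frac C\kappa,\qquad\Big\|\frac{\tilde A_\lambda}{m-t}\Big\|_s\le\frac C{\sqrt\kappa},\qquad\kappa|\tilde B_\lambda(\zeta_1)|\le2d. \tag{11}$$

Let $x\in V_N$ and $g=F(x)\in V_{N+2}$. Equation (5) with $y=0$ gives an identity in the punctured disk:

$$g=(m-t)x-1+\kappa\sum_\lambda\tilde B_\lambda y_\lambda,\qquad y_\lambda:=\zeta^{-3}D_\lambda\tilde A_\lambda x. \tag{12}$$

Each $y_\lambda$ is supported on the indices $2,\dots,N+1$. Let $Y=\max_\lambda\|y_\lambda\|_s$. Since $D_\lambda$ is diagonal, $\|y_\lambda\|_s\le\delta s_0^{-3}\|\tilde A_\lambda x\|_s$. Solving (12) for $x$ and using (11), we obtain

$$Y\le C\delta\big(\kappa^{-1/2}+\kappa^{-1}\|g\|_s+Y\big).$$

For small $\delta$, the last term can be absorbed into the left side. By Cauchy–Schwarz,

$$|y_\lambda(\zeta_1)|\le Y(1-s^2/\zeta_1^2)^{-1/2}\le CYd^{-1/2}.$$

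Now evaluate (12) at $\zeta_1$, where $m-t$ vanishes. Since $d\le\kappa$,

$$1\le|g(\zeta_1)|+C\sqrt d\,Y\le|g(\zeta_1)|+C\delta+C\delta\kappa^{-1/2}\|g\|_s.$$

Take $\delta$ so that $C\delta\le1/2$. By (2), $\|g\|\ge c\,s^N$, where $c>0$ is independent of $N$, $P$, and $x$. Finally, $s\ge\zeta_0+\eta(1-\zeta_0)$ with $\eta=\kappa/(2C)$, which does not depend on $\zeta_0$. □

### 6.2 Sublinear rates

*Proof of the lower bounds in Theorem 3.4.* Replacing $F$ by $-F$ if necessary, assume that $K\cap\mathbb R\subset[0,\infty)$. Then $\psi(1)=0$ and $\psi'(1)=\gamma$. Up to a positive factor, the only inequality active at $0$ is

$$\langle F(x)-F(y),x-y\rangle+\rho\|F(x)-F(y)\|^2\ge0 \tag{13}$$

for some real $\rho$.

Fix the parameters in Proposition 5.3, and put $\bar\gamma:=m'(1)$. We prove the asymptotic lower bound $2\bar\gamma/N$. The choice $v^+$ has $\bar\gamma=(1+\kappa)\gamma$ and gives part (b). The affine choice $v^-$ has $\bar\gamma=(1-\kappa)\gamma$ and gives part (a) as $\kappa\to0$.

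By (5) and (10), for small fixed $\kappa$,

$$\|(1-\zeta)(x-y)\|/C\le\|T(x)-T(y)\|\le C\|(1-\zeta)(x-y)\|. \tag{14}$$

From now on, constants may depend on all fixed parameters, but not on $N$ or $P$. Vector errors are measured in norm.

*The instance.* Fix $\theta\in(0,1)$. Let $g_0$ and $g_1$ be smooth nondecreasing functions that rise from $0$ to $1$ on $[-\theta,0]$ and $[1+\theta,1+2\theta]$, respectively, and are constant elsewhere. Define

$$f[k]:=(g_0-g_1)(k/N),\qquad\alpha[k]:=g_0'(k/N)/N,\qquad\beta[k]:=g_1'(k/N)/N.$$

Then $\alpha\in V_0$, $\beta\perp V_N$, and both have norm $O(N^{-1/2})$. Taylor expansion and Riemann sums give

$$\begin{gathered}N\le\|f\|^2\le(1+3\theta)N+1,\qquad\langle\alpha,f\rangle,\ \langle\beta,f\rangle=\tfrac12+O(N^{-1}),\\(\zeta-1)f=\alpha-\beta+O(N^{-3/2}),\qquad(\zeta-1)^2f=O(N^{-3/2}).\end{gathered}$$

On $\mathbb T$, we have $m=\bar\gamma(\zeta-1)+O(w)$, so

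$$mf=\bar\gamma(\alpha-\beta)+O(N^{-3/2}),\qquad\overline m f=-\bar\gamma(\alpha-\beta)+O(N^{-3/2}). \tag{15}$$

Similarly, $A_\lambda=e^{-\lambda\varphi(1)}(1-\zeta)+O(w)$. The vector $\alpha-\beta$ vanishes at the indices $0,\dots,N$ and is $O(N^{-2})$ at $-1$. Hence (4) gives $P(f)=O(N^{-3/2})$.

With $t:=N^{-3/2}$, set

$$\begin{aligned}Gx&:=2\bar\gamma\big(\langle\alpha,x\rangle\alpha+2\langle\beta,x\rangle\alpha+\langle\beta,x\rangle\beta\big),\\F(x)&:=T(x)+Gx+tx-4\bar\gamma\alpha.\end{aligned}$$

The map $F-T$ satisfies the hypothesis of Lemma 5.4.

*Membership in the class.* We have $\|G+tI\|=O(N^{-1})$ and $\langle G\Delta,\Delta\rangle=2\bar\gamma\langle\alpha+\beta,\Delta\rangle^2$. Write $\Delta=x-y$ and $\Delta F=F(x)-F(y)$. For every inequality inactive at $0$, the right side of (6) is at least $\|\Delta\|^2/C$. These inequalities therefore hold for $F$ when $N$ is large.

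In (13), replacing $T$ by $F$ changes the term containing $\rho$ by at most

$$CN^{-1}\|(1-\zeta)\Delta\|\,\|\Delta\|+CN^{-2}\|\Delta\|^2,$$

by (14). Young's inequality and (6) then give

$$\langle\Delta F,\Delta\rangle+\rho\|\Delta F\|^2\ge(t-CN^{-2})\|\Delta\|^2+2\bar\gamma\langle\alpha+\beta,\Delta\rangle^2. \tag{16}$$

Thus $F\in\mathcal F(K)$ for large $N$.

*The zero.* Inequality (16) gives (9) for $\tau$ near zero, and membership in $\mathcal F(K)$ gives it for the remaining $\tau<0$. Hence $F$ has a zero $x_\star$.

Since $Gf=\bar\gamma(3\alpha+\beta)+O(t)$, equation (15) gives $F(f)=tf+O(t)$. Apply (16) to $\Delta=x_\star-f$ and divide by $t$:

$$(1-CN^{-1/2})\|\Delta\|^2+\langle f,\Delta\rangle\le C(\|\Delta\|+1).$$

It follows that $\|\Delta\|=O(\sqrt N)$ and then that $\langle x_\star,x_\star-f\rangle\le C\sqrt N$. Therefore

$$\|x_\star\|\le\|f\|+O(1). \tag{17}$$

*The residual.* Let $x\in V_N$. We claim that

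$$\|F(x)\|\ge(2\bar\gamma-o(1))/\|f\|. \tag{18}$$

We may assume that $\|F(x)\|\le2\bar\gamma N^{-1/2}$. Applying (16) to $x$ and $0$ gives $\|x\|=O(N)$ and $\langle\alpha,x\rangle=O(N^{1/4})$. The definition of $F$ then gives $T(x)=O(N^{-1/4})$, and (14) gives $(1-\zeta)x=O(N^{-1/4})$.

By Cauchy–Schwarz, the coordinates of $x$ vary by $O(N^{1/4})$ over the indices in $[-\theta N,(1+2\theta)N]$. The vector $\alpha$ is nonnegative, is supported there, and has sum $1+o(1)$. Hence these coordinates are themselves $O(N^{1/4})$, and $t\langle f,x\rangle=o(1)$. Also, by (5),

$$|\langle f,P(x)\rangle|\le C\|(1-\zeta)f\|\,\|(1-\zeta)x\|=o(1).$$

Finally, $\langle\beta,x\rangle=0$ and (15) give

$$\langle f,mx\rangle=-\bar\gamma\langle\alpha,x\rangle+o(1),\qquad\langle f,Gx\rangle=\bar\gamma\langle\alpha,x\rangle+o(1).$$

Adding these terms yields $\langle f,F(x)\rangle=-2\bar\gamma+o(1)$, which proves (18).

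By Lemma 5.4, (17), and (18), we have $\liminf NE_N\ge2\bar\gamma/(1+3\theta)$. For $v^-$, the same bound holds for $E_N^{\rm aff}$. Letting $\theta\to0$ completes the proof. □

**Remark 6.1.** If all $c_j\le0$, as for monotone or strongly monotone Lipschitz operators, the lower bounds also hold in $\mathbb R^n$ with $n\ge2N+3$. Construct $U$ as an isometric embedding whose range contains the queries, the answers, the output, its residual, and $x_\star$. Then $U^*\circ F\circ U$ has the same data and still satisfies (1).

## 7 Conclusion

Under Assumption 3.1, affine operators determine the leading term of the deterministic query complexity exactly when the class is a disk. In particular, no deterministic method attains the optimal affine rate on all monotone Lipschitz operators, so a matching lower bound for an optimal method must use nonlinear instances. We have not determined the optimal nonlinear constants. The proof also leaves open whether the gap persists for randomized methods, and whether infinitely many inequalities can produce different convergence exponents.

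## AI use statement

This paper, including its proofs, was produced by an AI system. No result relies on numerical computation.

## A Additional proofs

### A.1 Proof of Lemma 5.1

A nonzero $q_j$ has at most two real roots, so there is a real $z_c$ with $q_j(z_c)>0$ for all $j$. In the coordinate $\xi=1/(z-z_c)$,

$$|\xi|^2q_j(z)=q_j(z_c)\big(|\xi|^2-\ell_j(\operatorname{Re}\xi)\big),$$

where $\ell_j$ is affine. Each inequality therefore excludes an open disk centered on the real axis. After the deletions in Section 5.1, these disks are nonempty and none contains another.

Put $\ell=\max_j\ell_j$. Boundedness of $K$ forces $\ell(0)>0$, so the union of the disks is the image of $\Omega$. Its real part is a single open interval, by Assumption 3.1. Over this interval, the union is the region

$$|\operatorname{Im}\xi|<\sqrt{\ell(\operatorname{Re}\xi)-(\operatorname{Re}\xi)^2}.$$

This is a Jordan domain whose corners lie over the breakpoints of $\ell$. Two disks reaching the same endpoint of the interval would be nested, so exactly one is active near each endpoint. If there are no breakpoints, the union is one disk.

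The set where $\ell_j=\ell$ is an interval, possibly empty or a point, with no breakpoint in its interior. This proves (b). Near any noncorner boundary point, the boundary is the circle of a single inequality. Both $\nu_j$ and $\zeta\psi'$ are then outward normals to $\Omega$, which proves (c). At a nonreal point, increasing $|\operatorname{Im}\xi|$ strictly increases every $|\xi|^2-\ell_j(\operatorname{Re}\xi)$ to first order. This proves (d).

For (a), Carathéodory's theorem gives injectivity on the closed disk, and Schwarz reflection gives conformal extension across open edges (Pommerenke, 1992). At a corner, $\Omega$ has angle $\alpha\pi$ with $1<\alpha<2$. A Möbius map followed by the power $1/\alpha$ straightens the two edges. Reflection then gives $|\psi'(\zeta)|=O(|\zeta-\zeta_c|^{\alpha-1})$. □

### A.2 Upper bounds in Theorems 3.3 and 3.4

*Disks.* If $K$ has center $c$ and radius $R$, then $\zeta_0=R/|c|$, $\gamma=R$, and $S=I-F/c$ is $\zeta_0$-Lipschitz. For $\zeta_0<1$, iterating $S$ gives the rate $\zeta_0$. For $\zeta_0=1$, Halpern iteration from $0$ gives $\|x_N-Sx_N\|\le2\|x_\star\|/(N+1)$ (Lieder, 2021). Hence $E_N\le2\gamma/(N+1)$.

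*Polynomial approximation.* Let $F(x)=M(x-x_\star)$ belong to $\mathcal F(K)$. The complexification of $M$ also satisfies (1), with the real part of the inner product. For a unit vector $x$,

$$0\le Q_j(x,Mx)\le q_j(z)+C\|(M-z)x\|,$$

locally uniformly in $z$ and uniformly in $M$. Thus $M-z$ is bounded below for $z\notin K$. By connectedness of $\Omega$, it is invertible there, with uniform resolvent bounds on compact subsets.

Write $\mathcal C_s=\psi(s\mathbb T)$. We use the following standard estimate for Faber series (Gaier, 1987). If $0<s<s'<1$ and $h$ is analytic on and inside $\mathcal C_s$, its Faber partial sum $p_n$ has degree at most $n$ and satisfies

$$\max_{\mathcal C_{s'}}|h-p_n|\le C(s/s')^n\max_{\mathcal C_s}|h|, \tag{19}$$

with $C$ independent of $h$ and $n$. If $h$ is real on the real axis, then $p_n$ has real coefficients. Cauchy's formula gives the same estimate for $\|h(M)-p_n(M)\|$, uniformly in $M$.

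*The case $0\notin K$.* Apply (19) to $h(z)=1/z$ with $s>\zeta_0$. The point $-p_{N-1}(M)F(0)$ is computable with $N$ evaluations and has residual $O((s/s')^N)$. Letting $s\downarrow\zeta_0$ and $s'\uparrow1$ proves the upper bound in Theorem 3.3(a).

*The case $0\in K$.* Use the normalization (13). Fix $a>\max\{0,-\rho\}$, and set

$$\tau(z):=\frac{1+\rho z}{1+(\rho+a)z},\qquad h_n(z):=\frac{1-\tau(z)^n}{naz}.$$

The pole of $\tau$ is negative and hence lies outside $K$. Also $\tau'(0)=-a$ and $h_n(0)=1$. By (13),

$$\|(I+(\rho+a)M)x\|^2\ge\|(I+\rho M)x\|^2+a^2\|Mx\|^2.$$

Thus $\|\tau(M)\|\le1$ and $\|Mh_n(M)\|\le2/(na)$. The scalar version of this inequality shows that $|\tau|<1$ on $K\setminus\{0\}$.

Fix $\theta\in(0,1)$. Near $\zeta=1$, the derivative of $\log(\tau\circ\psi)$ has modulus at most $(1+\theta)a\gamma$. On the rest of $\mathbb T$, the modulus of $\tau\circ\psi$ is bounded away from one. Hence, for $s$ close to one,

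$$\max_{\mathcal C_s}|\tau|\le e^{(1+\theta)a\gamma(1-s)}.$$

For $n=\lfloor(1-\theta)N/(a\gamma)\rfloor$, it follows that $\max_{\mathcal C_s}|h_n|\le Cs^{-(1-\theta^2)N}$. Choose $s'\in(s^{\theta^2},1)$. By (19), a real polynomial $p$ of degree at most $N$ approximates $h_n$, both at $M$ and at $0$, with exponentially small error. Adjust its constant term so that $p(0)=1$.

The point $(I-p(M))x_\star$ is a linear combination of $F(0),MF(0),\dots,M^{N-1}F(0)$, so it is computable with $N$ evaluations. Its residual is at most $2/(na)+o(1/N)$. Letting $\theta\to0$ gives $\limsup NE_N^{\rm aff}\le2\gamma$. □
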